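# Limits of Confidence Composition for Individually Calibrated Monitors

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence composition estimates the chance that a propositional formula holds from calibrated monitors of its atoms. Its error bounds rely on conditions about how the monitors behave jointly, which cannot be checked one monitor at a time. We ask for which formulas individual calibration alone guarantees anything, that is, an expected calibration error below the value 1/2 achieved by a constant. The answer is a complete classification. A continuous composition achieves this only for a literal or a constant formula, a deterministic one exactly for decision lists, and a randomized one exactly for linear threshold functions. Outside decision lists, for example for a two-out-of-three vote, perfectly calibrated monitors can make any deterministic alarm wrong with probability one. For decision lists we determine the best guarantee up to a constant factor in the exponent: its advantage over 1/2 is doubly exponentially small in the number of alternations between "and" and "or". For a conjunction of $n$ atoms, a guarantee exists up to a monitor error of $(1+o(1))/(4n^2)$ and not beyond.

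## 1 Introduction

A verified system is safe as long as the assumptions of its verification hold. The CoCo framework of Ruchkin et al. [1] tracks this condition at run time. It expresses the condition as a formula $\psi$ over assumptions $A_1,\dots,A_n$, gives each assumption a calibrated monitor $M_i$, and reports a composed confidence $C(M_1,\dots,M_n)$.

The attraction of this design is that each monitor can be built and validated separately. Its composition bounds, however, use more than separate validation provides. They concern two monitors and require conditional independence given the composed confidence. Without such conditions, exact calibration is known to be impossible in general [2, 3].

This leaves a basic question: *does individual calibration support any guarantee at all, and how does that depend on the formula?* The constant output $1/2$ never has expected calibration error (ECE) above $1/2$. We call the amount by which the best composition improves on this bound, in the worst case, the *margin* of the formula.

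The classical Boole–Fréchet bounds suggest that the margin should be positive for all weighted votes, and of order $1/n$ for a conjunction or a majority. We show that this is right for randomized compositions and wrong for deterministic ones. Calibration does not restrict what a monitor reveals about the *other* assumptions, and this freedom can be used against any fixed rule. The deterministic margin is $\Theta(n^{-2})$ for a conjunction, $2^{-\Theta(2^n)}$ for the chain $A_1\lor(A_2\land(A_3\lor\cdots))$, and zero for a majority.

This paper makes four contributions:

- A classification of the formulas with positive margin, for continuous, deterministic, and randomized compositions.
- The exact worst-case accuracy of the best deterministic alarm, for every formula.
- Bounds on the margin of every decision list that match up to a constant in the exponent, and an asymptotically sharp calibration requirement for conjunctions.
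- A proof that the margin of $r$-out-of-$n$ formulas tends to zero even when the assumptions are mutually independent.

Section 2 gives the background and Section 3 reviews earlier work. Section 4 states the results, whose longer proofs are in the appendix. Section 5 works through two cases, and Section 6 discusses what remains open.

## 2 Background

### 2.1 Formulas

We identify a formula with a function $\psi:\{0,1\}^n\to\{0,1\}$. A pair $(a,i)$ is *pivotal* if flipping $a_i$ changes $\psi(a)$. Throughout, **$\psi$ depends on all its variables and $n\ge2$**. Nothing is lost by this. An irrelevant variable can be ignored by a composition and held constant in a counterexample, and constants and literals compose exactly.

**Definition 1 (Decision list [4]).** Constant functions are decision lists. So is any function that becomes constant when some variable is fixed to one value, and becomes a decision list when that variable is fixed to the other.

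The nonconstant decision lists are the chains $\ell_1\circ(\ell_2\circ(\cdots\circ\ell_n))$ of literals on distinct variables, where each $\circ$ is $\land$ or $\lor$. Runs of equal connectives divide the variables into *blocks* $B_1,\dots,B_k$, with the last variable joining the last run [5]. Thus the sizes $n_j=|B_j|$ satisfy $n_k\ge2$. For example, $A_1\land A_2\land(A_3\lor A_4\lor A_5)$ has block sizes $(2,3)$. After negating some variables,

$$\psi(a)=y_{J(a)}, \tag{1}$$

where the bits $y_1,\dots,y_{k+1}$ alternate, and $J(a)$ is the first block containing a 1, or $k+1$ if there is none.

**Definition 2 (Threshold function).** Let $\mu(\psi)$ be the largest $\mu$ for which some affine function $\ell$ satisfies

$$\mu\le(2\psi(a)-1)\,\ell(a)\le1-\mu\qquad\text{for all }a\in\{0,1\}^n. \tag{2}$$

We call $\psi$ a *threshold function* if $\mu(\psi)>0$. Equivalently, a hyperplane strictly separates its true points from its false points.

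### 2.2 Confidence Monitoring

A *law* is any joint distribution of assumption indicators $A\in\{0,1\}^n$ and monitor outputs $M\in[0,1]^n$. Unlike [1], we do not require the outputs to have densities. We write $Y=\psi(A)$, and all functions are Borel. For a confidence $Q\in[0,1]$ and a binary variable $B$,

$$ECE(Q,B)=\mathbb E\,\bigl|\Pr(B=1\mid Q)-Q\bigr|=\max_{|h|\le1}\mathbb E[h(Q)(B-Q)], \tag{3}$$

and the maximum is attained by some $h$ with values $\pm1$.

Let $\mathcal P_e$ be the set of laws with $ECE(M_i,A_i)\le e$ for every $i$. In $\mathcal P_0$, all monitors are perfectly calibrated. Replacing $(A_i,M_i)$ by $(1-A_i,1-M_i)$ preserves $\mathcal P_e$, and replacing $(\psi,C)$ by $(1-\psi,1-C)$ preserves the composed error. We use both symmetries freely.

## 3 Related Work

The relevant literature covers confidence composition, bounds from marginal probabilities, forecast aggregation, and calibration measures.

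Ruchkin et al. [1] pose the problem of composing calibration errors. They bound the ECE of the product and the weighted average of two monitors under conditional independence. Composed confidences have since been used for language-model agents [6]. Baral [3] observes that no rule based on marginals can be calibrated under two couplings with different downstream laws, and measures the effect in robot navigation. That argument excludes zero error, but does not say how small the error can be.

Hailperin [2] gave the sharp range of the probability of a formula when the probabilities of its atoms are known. In our terms, this is the case of constant monitors. The upper bounds by $\mu(\psi)$ in Theorems 6 and 7 are this classical linear programming argument. It cannot give our deterministic bounds for threshold functions, which need nonconstant monitors.

Forecast aggregation combines opinions about a single event. It has its own impossibility results [7, 8] and worst-case theory [9, 10]. Guo, Li, and Mu [11] compute max-min decisions from calibration constraints when the joint law of the forecasts is known. The duality between calibration and betting that we use in Theorems 2–4 is also known. It characterizes feasible joint beliefs [12], and Kato [13] develops it for logically related events, again for a given law of the forecasts. Here the composition is chosen before that law, and we optimize over all compositions.

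Two further ideas have precedents. ECE is discontinuous in the forecast [14, 13], which drives Theorem 5. Randomization is also known to overcome an impossibility in sequential calibration [15, 16]. We know of no earlier connection between calibration and decision lists.

## 4 Composition from Calibration Alone

A *composition* is a function $C:[0,1]^n\to[0,1]$. A *randomized* composition may also use a random seed independent of $(A,M)$.

**Definition 3 (Margin).** The margin of $\psi$ at monitor error $e$ is

$$\gamma_e(\psi)=\frac12-\inf_C\ \sup_{P\in\mathcal P_e}ECE\bigl(C(M),\psi(A)\bigr).$$

We write $\gamma=\gamma_0$. The margins $\gamma^{\rm cont}$ and $\gamma^{\rm rand}$ are defined in the same way at $e=0$, with the infimum over continuous and over randomized compositions.

All margins are nonnegative, because $C\equiv1/2$ is allowed.

**Problem (Composable formulas).** *Determine which formulas have positive margin, and how large it is.*

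We first study binary verdicts, which give upper bounds on the margin. We then construct compositions that approach these bounds, vary the class of compositions and of laws, and collect the classification.

### 4.1 Verdicts

A *verdict* is a function $D:[0,1]^n\to\{0,1\}$, such as a decision whether to raise an alarm. The best guaranteed accuracy is

$$\alpha(\psi)=\sup_D\ \inf_{P\in\mathcal P_0}\Pr\bigl(D(M)=\psi(A)\bigr).$$

**Lemma 1 (Calibration error through verdicts).** *For any confidence $Q$,*

$$\tfrac12-ECE(Q,Y)=\min_{\sigma:[0,1]\to\{0,1\}}\mathbb E\Bigl[\mathbf 1\{Y\ne\sigma(Q)\}+(2\sigma(Q)-1)\bigl(Q-\tfrac12\bigr)\Bigr]. \tag{4}$$

*In particular, $ECE(C(M),Y)\ge\frac12-\Pr(D(M)=Y)$ for $D=\mathbf 1\{C>\frac12\}$, and so $\gamma(\psi)\le\alpha(\psi)$.*

*Proof.* Put $h=2\sigma-1$ in (3) and use $(2\sigma-1)(Y-\frac12)=\frac12-\mathbf 1\{Y\ne\sigma\}$. For the second claim, take $\sigma(q)=\mathbf 1\{q\le\frac12\}$. The last term of (4) is then nonpositive. ∎

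**Theorem 1 (Verdicts that are always wrong).** *Suppose $\psi$ is not a decision list. For every verdict $D$, some law in $\mathcal P_0$ has $D(M)\ne\psi(A)$ with probability one. This law has at most $2n$ outcomes. In each, two monitors report $1/2$ and all others report the truth.*

*Proof.* See Appendix A. ∎

The accuracy $\alpha$ can be found exactly. Let $\Lambda(\psi)$ be the minimum of $\sum_i\max(L_i^0,L_i^1)$ over numbers $L_i^0,L_i^1\ge0$ such that

$$\sqrt{L_i^0L_i^1}\ \ge\ 1+\sum_{j\ne i}L_j^{a_j}\qquad\text{for every pivotal pair }(a,i). \tag{5}$$

This is a convex program in $2n$ variables. If it is infeasible, set $\Lambda(\psi)=\infty$.

**Theorem 2 (Optimal verdicts).** *For every formula,*

$$\alpha(\psi)=\frac1{1+\Lambda(\psi)}.$$

*The optimum is attained by thresholding each monitor separately and evaluating $\psi$ on the results. Moreover, $\gamma_e(\psi)=0$ whenever $e>1/\Lambda(\psi)$.*

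*Proof.* See Appendix B. ∎

### 4.2 Margin Bounds for Decision Lists

A positive margin requires more than a verdict that is sometimes right, since every $\sigma$ in (4) must be controlled. For a decision list with block sizes $n_1,\dots,n_k$, put

$$N(\psi)=n_1^{2}\,n_2^{4}\,n_3^{8}\cdots n_k^{2^k}.$$

Since $n_k\ge2$, we have $N(\psi)\ge2^{2^k}$.

**Theorem 3 (Margin of a decision list).** *If $\psi$ is a decision list with $k$ blocks and $N=N(\psi)$, then*

$$N^{-7}\ \le\ \frac{64^{-2^k}}{N}\ \le\ \gamma(\psi)\ \le\ \frac1N.$$

*A single composition with at most $k+1$ output values has ECE at most $\frac12-64^{-2^k}/N+e$ on $\mathcal P_e$, for every $e$. If $e\ge1/N$, then $\gamma_e(\psi)=0$.*

*Proof.* See Appendix C. ∎

For a fixed number of blocks, the margin is therefore $\Theta(1/N)$. The construction thresholds the monitors and finds the first block that decides the formula. Earlier blocks get more extreme thresholds and more extreme outputs.

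Conjunctions are the case analyzed in [1], and here the constants can be sharpened.

**Theorem 4 (Margin of a conjunction).** *If $\psi=A_1\land\dots\land A_n$, then*

$$\frac1{3(2n-1)^2+1}\ \le\ \gamma(\psi)\ \le\ \alpha(\psi)=\frac1{(2n-1)^2}.$$

*Furthermore, $\gamma_e(\psi)>0$ if $e<\frac1{4n^2}$, and $\gamma_e(\psi)=0$ if $e>\frac1{4n(n-1)}$.*

*Proof.* See Appendix D. ∎

Adding up the monitors' errors would suggest that $e$ of order $1/n$ is tolerable. The actual requirement is stricter by a factor of order $n$.

### 4.3 Continuous and Randomized Compositions

The compositions above have jumps, and this is unavoidable.

**Theorem 5 (Continuous compositions).** *For every $\psi$, $\gamma^{\rm cont}(\psi)=0$.*

*Proof.* See Appendix E. ∎

This covers the product and power product of [1], as well as its weighted average and logistic regression with any fixed weights. Randomization, in contrast, restores the order predicted by the Boole–Fréchet bounds.

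**Theorem 6 (Randomized compositions).** *For every $\psi$, $\ \mu(\psi)/8\le\gamma^{\rm rand}(\psi)\le\mu(\psi)$.*

*Proof.* See Appendix F. ∎

### 4.4 Independence Conditions

We next ask which side conditions remove the deterministic obstruction. One condition in [1] is that the composed confidence says nothing about an assumption beyond what its own monitor says. This condition suffices.

**Theorem 7 (Margin under conditional independence).** *For each $C$, restrict the supremum in Definition 3 to laws in $\mathcal P_0$ with $A_i\perp C(M)\mid M_i$ for all $i$. The margin is then exactly $\mu(\psi)$, and a continuous composition attains it.*

*Proof.* See Appendix F. ∎

Unconditional independence of the assumptions is easier to justify physically, and one might expect it to give a small error. It does not. Let $\mathrm{Inf}_i(p)$ be the probability that $(A,i)$ is pivotal when the $A_j$ are independent Bernoulli$(p)$ variables, and set

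$$I(\psi)=\max_i\ \max_{p\in[0,1]}\ \min(p,1-p)\,\mathrm{Inf}_i(p).$$

**Theorem 8 (Independent assumptions).** *Suppose $\psi(0,\dots,0)\ne\psi(1,\dots,1)$. Restrict $\mathcal P_0$ to laws under which the assumptions are mutually independent and the monitors are mutually independent. Every deterministic composition still has worst-case ECE at least $\frac12-I(\psi)$. This is at least $\frac12-\frac1{2\sqrt n}$ for every $r$-out-of-$n$ formula, and at least $\frac12-\frac1{2n}$ for a conjunction.*

*Proof.* See Appendix G. ∎

### 4.5 Classification of Composable Formulas

Together, these results answer the question of the introduction.

**Theorem 9 (Classification).** *Let $\psi$ depend on at least two variables. A worst-case ECE below $1/2$ on $\mathcal P_0$ is achievable*

1. *by no continuous composition;*
2. *by a deterministic composition if and only if $\psi$ is a decision list;*
3. *by a randomized composition if and only if $\psi$ is a threshold function.*

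*Proof.* Part 1 is Theorem 5. Part 2 follows from Lemma 1 and Theorems 1 and 3. Part 3 follows from Theorem 6. ∎

The ECE bounds carry over to a safety indicator $\Phi$. By (3), $ECE(Q,\Phi)$ and $ECE(Q,Y)$ differ by at most $\Pr(\Phi\ne Y)$, which is the quantity controlled by the sufficiency and safety-relevance conditions of [1].

## 5 Evaluation

Our results concern worst cases, so we evaluate them analytically. Table 1 compares four families of formulas.

| Formula | $\gamma^{\rm cont}$ | $\gamma$ | $\gamma^{\rm rand}$ |
|---|---|---|---|
| Conjunction of $n$ assumptions | $0$ | $\Theta(n^{-2})$ | $\ge 1/(16n)$ |
| Alternating chain of $n$ assumptions | $0$ | $2^{-\Theta(2^n)}$ | $\ge 2^{-n-4}$ |
| Majority, $n\ge3$ odd | $0$ | $0$ | $\ge 1/(8n+8)$ |
| $(A_1\lor A_2)\land(A_3\lor A_4)$ | $0$ | $0$ | $0$ |

*Table 1: Margins for perfectly calibrated monitors.*

The last column uses (2) with $\ell=(\sum a_i-n+\frac12)/n$ for the conjunction and $\ell=(2\sum a_i-n)/(n+1)$ for the majority. For the chain in form (1), it uses $\ell=\sum_i\pm2^{-i}a_i\pm2^{-n-1}$, with signs given by the $y_j$. In the last row, the true points $1010,0101$ and the false points $1100,0011$ have the same midpoint, so $\mu=0$.

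### 5.1 Two Required Assumptions

Both systems in [1] use $A_1\land A_2$. For this formula, the best deterministic worst-case ECE lies between $7/18$ and $13/28$. The upper bound is achieved by reporting $15/28$ when both monitors are at least $3/4$, and $12/28$ otherwise. No verdict can guarantee to be right more than one time in nine.

A common bound on the two monitors' errors yields nothing once it exceeds $1/8$. The second monitor in [1] has estimated errors of $0.157$ and $0.197$ in the two systems under neutral calibration. Such a bound therefore cannot by itself explain the good composed calibration observed there.

### 5.2 Two-out-of-Three Redundancy

Let $A_3$ be a fair coin, let $A_1=A_2=1-A_3$, and let $M=(\frac12,\frac12,A_3)$. All three monitors are perfectly calibrated. Inclusion–exclusion with products gives

$$C=M_1M_2+M_1M_3+M_2M_3-2M_1M_2M_3.$$

This equals $3/4$ whenever the majority fails and $1/4$ whenever it holds. Theorem 1 shows that every deterministic rule has a law on which its verdict is likewise always wrong.

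A randomized rule avoids this. Reporting $3/4$ with probability $\frac12+\frac18(M_1+M_2+M_3-\frac32)$, and $1/4$ otherwise, has ECE at most $15/32$ on all of $\mathcal P_0$.

## 6 Discussion and Conclusion

Individual calibration supports a deterministic guarantee exactly for decision lists, and the guarantee is weak even there. Our constructions locate this boundary and are not proposed for deployment. In practice, an assurance argument needs evidence about joint behavior. By Theorem 8, independent causes of failure are not enough for large redundant systems, so the evidence should also cover how each monitor responds to the other assumptions.

Several questions remain open. We determine $\alpha$ exactly, but $\gamma$ only within a factor of $28/9$ for conjunctions and $64^{2^k}$ for general decision lists. We do not classify the formulas with positive margin under independent assumptions. Finally, the classification concerns ECE. The obstructions obtained from verdicts also hold for binned ECE with a bin boundary at $1/2$, but we make no claim about smooth calibration measures [14].

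# Appendix

## A Proof of Theorem 1

Among the restrictions of $\psi$ that are not decision lists, choose $\phi$ with the fewest free variables. It is nonconstant. Fixing one more variable cannot make it constant: the opposite restriction is a decision list by minimality, so $\phi$ would be one too. All assignments below agree with the values fixed in $\phi$.

A *state* is a pair $(j,b)$ of a free variable and a bit. Let $v(j,b)\in\mathbb R^n$ have $b-\frac12$ in coordinate $j$ and zeros elsewhere. We give each state an outcome $(a,m)$ and a successor.

Since $\phi$ is nonconstant on $\{a_j=b\}$, there is a pivotal pair $(a,i)$ with $a_j=b$ and $i\ne j$ free. Set $m_i=m_j=\frac12$, and $m_l=a_l$ for all other $l$. The vector $m$ does not depend on $a_i$, so we may choose $a_i$ to make $\psi(a)\ne D(m)$. The successor of $(j,b)$ is $(i,1-a_i)$. Then

$$a-m=v(j,b)-v(i,1-a_i).$$

The successor map acts on at most $2n$ states, so it has a cycle. Let $(A,M)$ be the outcome of a uniformly random state on that cycle. The verdict is always wrong, and the displayed differences telescope to give $\mathbb E[A-M]=0$.

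Finally, $A_l=M_l$ whenever $M_l\ne\frac12$. Hence $\mathbb E[(A_l-\frac12)\mathbf 1\{M_l=\frac12\}]=0$, and every monitor is perfectly calibrated. ∎

## B Proof of Theorem 2

**Lower bound on $\alpha$.** Suppose $\Lambda=\Lambda(\psi)$ is finite, and let $L$ attain it. Every variable has a pivotal pair, so $g_i=\sqrt{L_i^0L_i^1}\ge1$. Define $\tau_i\in(0,1)$ by

$$\frac{\tau_i}{1-\tau_i}=\frac{L_i^0}{g_i}=\frac{g_i}{L_i^1}.$$

Let $\hat A_i=\mathbf 1\{M_i>\tau_i\}$ and $D(M)=\psi(\hat A)$. Put $X_i=g_i$ if $\hat A_i\ne A_i$, and $X_i=-L_i^{A_i}$ otherwise. Under any law in $\mathcal P_0$,

$$\mathbb E[X_i\mid M_i]=\begin{cases}g_iM_i-L_i^0(1-M_i),&M_i\le\tau_i,\\ g_i(1-M_i)-L_i^1M_i,&M_i>\tau_i.\end{cases}$$

Both expressions are nonpositive, so $\mathbb E\sum_iX_i\le0$.

We always have $\sum_iX_i\ge-\Lambda$. If the verdict is wrong, walk from $A$ to $\hat A$ by flipping the mismatched coordinates one at a time. Some step $(a,i)$ is pivotal, and $X_i=g_i$. For $j\ne i$ we have $X_j\ge-L_j^{a_j}$, because either $X_j>0$ or $a_j=A_j$. By (5), $\sum_jX_j\ge1$.

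The accuracy $q$ therefore satisfies $0\ge(1-q)-\Lambda q$, that is, $q\ge1/(1+\Lambda)$.

**Upper bound on $\alpha$.** Suppose a verdict $D$ has accuracy at least $1/(1+\lambda)$ on $\mathcal P_0$, where $0\le\lambda<\infty$. We show that $\Lambda\le\lambda$.

Let $\Gamma$ be the set of multiples of $2^{-r}$ in $[0,1]$. On $\{0,1\}^n\times\Gamma^n$, let $c(a,m)=\lambda$ if $D(m)=\psi(a)$, and $c(a,m)=-1$ otherwise. Perfect calibration of a law on this set is the homogeneous linear system

$$\mathbb E[(A_i-t)\mathbf 1\{M_i=t\}]=0\qquad(1\le i\le n,\ t\in\Gamma),$$

and it implies $\mathbb E[c]\ge0$. By Farkas' lemma, there are functions $h_i:\Gamma\to\mathbb R$ such that

$$S(a,m):=\sum_ih_i(m_i)(a_i-m_i)\ge-c(a,m).$$

Thus $S\ge-\lambda$ everywhere, and $S\ge1$ wherever the verdict is wrong.

Put $L_i^b=\max_{t\in\Gamma}h_i(t)(t-b)$. This is nonnegative because $b\in\Gamma$. Minimizing $S$ coordinate by coordinate gives $\sum_i\max(L_i^0,L_i^1)\le\lambda$.

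Fix a pivotal pair $(a,i)$ and let $g=1+\sum_{j\ne i}L_j^{a_j}$. For $j\ne i$, choose $m_j$ attaining $L_j^{a_j}$. Let $m_i=t$ be any point of $\Gamma\cap(0,1)$. One of the two values of $a_i$ makes the verdict wrong, so $h_i(t)(1-t)\ge g$ or $-h_i(t)t\ge g$. Consequently,

$$L_i^0\ge g\,\frac t{1-t}\qquad\text{or}\qquad L_i^1\ge g\,\frac{1-t}t. \tag{6}$$

Let $r\to\infty$ along a subsequence on which $L\in[0,\lambda]^{2n}$ converges. Condition (6) is closed in $L$, so the limit satisfies it for every pivotal pair and every dyadic $t\in(0,1)$. If $L_i^0L_i^1<g^2$, then some dyadic $t$ has $L_i^0/g<t/(1-t)<g/L_i^1$ (with $g/0=\infty$), contradicting (6). Hence the limit satisfies (5), and $\Lambda\le\lambda$.

**Imperfect monitors.** Let $e>1/\Lambda$, so that $\alpha<e/(1+e)$. Given $C$, let $D=\mathbf 1\{C>\frac12\}$. Choose a law in $\mathcal P_0$ under which the event $R=\{D(M)=Y\}$ has probability $q<e/(1+e)$. For $|h|\le1$,

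$$\mathbb E[h(M_i)(A_i-M_i)\mid R^c]=-\frac{\mathbb E[h(M_i)(A_i-M_i)\mathbf 1_R]}{1-q}\le\frac q{1-q}<e.$$

The law conditioned on $R^c$ thus lies in $\mathcal P_e$, and under it $D$ is always wrong. By Lemma 1, $C$ has ECE at least $1/2$. ∎

## C Proof of Theorem 3

We use the form (1).

**Upper bound.** Let $L$ satisfy (5), and put $s_j=\sum_{i\in B_j}L_i^0$ and $f_j=\sum_{i\in B_j}L_i^1$. These numbers are positive. The assignment that is 0 on $B_1,\dots,B_j$ and 1 on all later blocks is pivotal for every $i\in B_j$. Summing (5) over $B_j$ and applying Cauchy–Schwarz gives

$$\sqrt{s_jf_j}\ \ge\ n_j\Bigl(1+\sum_{l<j}s_l+\sum_{l>j}f_l\Bigr)+(n_j-1)s_j. \tag{7}$$

Let $T=1+\sum_{l<k}s_l$ and $x_j=f_j/T$. For $j=k$, the right side of (7) is at least $2\sqrt{n_k(n_k-1)Ts_k}$, so

$$x_k\ge4n_k(n_k-1)\ge2n_k^2. \tag{8}$$

For $j<k$ we have $s_j\le T$, so (7) gives $x_j\ge(n_jx_{j+1})^2$. Iterating yields $f_1\ge x_1\ge2N$. Hence $\Lambda\ge2N$. Lemma 1 and Theorem 2 now give $\gamma\le1/N$, and $\gamma_e=0$ for $e\ge1/N$.

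**The composition.** Set $\beta_{k+1}=\beta_k=2$. For $j=k,\dots,1$, define

$$\tau_j=\frac{2^{j-k-1}}{2n_j\beta_j},\qquad u_j=\frac{2\beta_j}{\tau_j},\qquad \beta_{j-1}=\beta_j+n_ju_j,$$

and let $K=\beta_0+\beta_1$. The $\beta_j$ are nonincreasing in $j$, and

$$\sum_{j<l\le k}n_lu_l=\beta_j-2\quad(0\le j\le k+1),\qquad\sum_{j=1}^k2n_j\beta_j\tau_j<1. \tag{9}$$

For $i\in B_j$, let $\hat A_i=\mathbf 1\{M_i>\tau_j\}$. Write $\hat J=J(\hat A)$ and $J=J(A)$. The composition is

$$C(M)=\frac12+(2y_{\hat J}-1)\frac{\beta_{\hat J}}K.$$

It takes values in $[0,1]$ because $K\ge2\beta_1$. We show that its ECE on $\mathcal P_e$ is at most $\frac12-\frac1K+e$.

**Reduction to a pointwise inequality.** Fix $\sigma$ in (4). Let $\sigma_j$ be its value at the output for $\hat J=j$, and let $W=\{j:\sigma_j\ne y_j\}$. The integrand of (4), multiplied by $K$, is

$$Z=K\,\mathbf 1\{Y\ne\sigma_{\hat J}\}+\beta_{\hat J}\bigl(1-2\cdot\mathbf 1\{\hat J\in W\}\bigr).$$

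We need $\mathbb E[Z]\ge1-Ke$. For $i\in B_j$, put

$$F_i=\mathbf 1\{j\in W\}\,u_j\hat A_i(\tau_j-A_i),\qquad G_i=2\beta_j(1-\hat A_i)(A_i-\tau_j),$$

and let $F=\sum_iF_i$ and $G=\sum_iG_i$. Replacing $\tau_j$ by $M_i$ in the last factors can only increase $F_i$ and $G_i$. So $F_i+G_i\le h(M_i)(A_i-M_i)$ for some $h$ with $|h|\le u_j$. By (3) and (9), $\mathbb E[F+G]\le(\beta_0-2)e\le Ke$. It therefore suffices to prove that $Z+F+G\ge1$ pointwise.

We use three facts, the last two of which follow from (9):

- Blocks before $\hat J$, and blocks outside $W$, contribute zero to $F$.
- For any $l$, the blocks after $l$ contribute at least $2-\beta_l$ to $F$.
- $G\ge-1$. If some $i\in B_l$ has $A_i=1$ and $\hat A_i=0$, then $G\ge2\beta_l-1$.

Write $j=\hat J$. If $Y=\sigma_j$ and $j\in W$, then $y_J\ne y_j$, so $J\ne j$. The following cases are therefore exhaustive.

**Case 1: $Y\ne\sigma_j$.** Here $Z\ge K-\beta_1=\beta_0$, $F\ge2-\beta_0$, and $G\ge-1$.

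**Case 2: $Y=\sigma_j$ and $j\notin W$.** Here $Z=\beta_j$, $F\ge2-\beta_j$, and $G\ge-1$.

**Case 3: $Y=\sigma_j$, $j\in W$, and $J>j$.** In $B_j$, every $A_i$ is 0 and some $\hat A_i$ is 1. This block contributes at least $u_j\tau_j=2\beta_j$ to $F$. So $Z=-\beta_j$, $F\ge2+\beta_j$, and $G\ge-1$.

**Case 4: $Y=\sigma_j$, $j\in W$, and $J<j$.** Some $i\in B_J$ has $A_i=1$ and $\hat A_i=0$. So $Z\ge-\beta_J$, $F\ge2-\beta_J$, and $G\ge2\beta_J-1$.

In each case the three bounds sum to 1.

**Size of $K$.** Since $\beta_j\ge2$,

$$\beta_{j-1}+\beta_j=2\beta_j+2^{k-j+3}n_j^2\beta_j^2\le2^{k-j+4}n_j^2\beta_j^2.$$

Apply this for $j=1,\dots,k$, and use $\sum_{j=1}^k2^{j-1}(k-j+4)\le5\cdot2^k$. This gives

$$K\le2^{2^k}\prod_{j=1}^k\bigl(2^{k-j+4}n_j^2\bigr)^{2^{j-1}}\le64^{2^k}N\le N^7,$$

where the last step uses $N\ge2^{2^k}$. ∎

## D Proof of Theorem 4

By symmetry, we work with $\psi=A_1\lor\dots\lor A_n$.

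**Verdicts.** Inequality (8) with $k=1$ gives $\Lambda\ge4n(n-1)$. The values $L_i^1=4(n-1)$ and $L_i^0=1/(n-1)$ satisfy (5), so equality holds. Theorem 2 gives $\alpha=(2n-1)^{-2}$ and the claim for $e>1/(4n(n-1))$. Lemma 1 gives $\gamma\le\alpha$.

**Two inequalities.** Fix $\tau\in(0,1/n)$. Let $\hat A_i=\mathbf 1\{M_i>\tau\}$, $\hat Y=\max_i\hat A_i$, and $\kappa=1+n(1-\tau)/\tau$. Checking the four values of $(\hat Y,Y)$ shows that

$$\sum_i\hat A_i(\tau-A_i)\ge\tau\hat Y-\tau\kappa\hat YY,$$

$$\sum_i(1-\hat A_i)(A_i-\tau)\ge1-n\tau-(1-\tau)\hat Y-(1-\hat Y)(1-Y).$$

As in Appendix C, each left side has expectation at most $ne$ on $\mathcal P_e$. Put $p=\Pr(\hat Y=1)$ and $p_b=\Pr(\hat Y=Y=b)$. Then

$$p\le\kappa p_1+ne/\tau,\qquad(1-\tau)p\ge1-n\tau-ne-p_0. \tag{10}$$

Let $C=\frac12+\varepsilon_1$ if $\hat Y=1$, and $C=\frac12-\varepsilon_0$ otherwise. In (4), $\sigma(C)$ is one of $\hat Y$, $1$, $0$, and $1-\hat Y$. The corresponding expectations are at least

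$$\begin{aligned}T_1&=\min(\varepsilon_0,\varepsilon_1),& T_2&=p_0+\varepsilon_1p-\varepsilon_0(1-p),\\ T_3&=p_1-\varepsilon_1p+\varepsilon_0(1-p),& T_4&=p_0+p_1-\varepsilon_1p-\varepsilon_0(1-p).\end{aligned}$$

**Perfect monitors.** Take $\tau=1/(3n-2)$, so that $\kappa=3n(n-1)+1$. Let $\varepsilon=1/(4\kappa)$, $\varepsilon_0=\varepsilon$, and $\varepsilon_1=2\varepsilon$. Since $\tau\le1/4$, (10) gives $p_1\ge4\varepsilon p$ and $3p\ge2-4p_0$. Hence $T_1=\varepsilon$, $T_3\ge\varepsilon$, and

$$\min(T_2,T_4)\ge p_0+\varepsilon(3p-1)\ge\varepsilon+(1-4\varepsilon)p_0\ge\varepsilon.$$

So $\gamma\ge\varepsilon=1/(3(2n-1)^2+1)$.

**Imperfect monitors.** Let $\delta=1-4n^2e>0$. Take $\tau=1/(2n)$, so that $\kappa\ge2n$, and let $\varepsilon_0=\varepsilon_1=\varepsilon=\delta/(4\kappa)$. Now (10) reads

$$1-2p\ge\delta-2\kappa p_1,\qquad(2n-1)(2p-1)\ge\delta-4np_0.$$

Thus $T_1=\varepsilon$, $T_2\ge\varepsilon\delta/(2n-1)$, and $T_3\ge\varepsilon\delta$. One of the two left sides is nonpositive, so $p_0+p_1\ge\delta/(2\kappa)=2\varepsilon$ and $T_4\ge\varepsilon$. Therefore $\gamma_e\ge\varepsilon\delta/(2n-1)>0$. ∎

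## E Proof of Theorem 5

By Lemma 1 and Theorem 1, we may assume that $\psi$ has the form (1). Hold all variables except two in $B_k$ at zero, together with their monitors. Up to negation, this reduces the claim to $\psi=A_1\lor A_2$.

Suppose a continuous $C$ has worst-case ECE below $\frac12-\eta$ for some $\eta>0$. Let the monitors be the constant $(s,t)$, and let the assumptions be independent with means $s$ and $t$. Then $Y=0$ surely at $(0,0)$, and $Y=1$ surely if $s=1$ or $t=1$. Hence

$$C(0,0)<\tfrac12-\eta,\qquad C(1,0)>\tfrac12+\eta,\qquad C(s,1)>\tfrac12+\eta\ \text{ for all }s.$$

By continuity, there is an $s$ with $C(s,0)=\frac12-\eta$, and then a $t$ with $C(s,t)=\frac12+\eta$.

Let $M_1\equiv s$ and $A_1\sim\text{Bernoulli}(s)$. If $A_1=0$, set $M_2=A_2=0$. If $A_1=1$, set $M_2=t$ and draw $A_2\sim\text{Bernoulli}(t)$. This law lies in $\mathcal P_0$, and $C(M)$ determines $Y=A_1$. The ECE is therefore $\mathbb E|Y-C(M)|=\frac12-\eta$, a contradiction. ∎

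## F Proofs of Theorems 6 and 7

Let $\mu=\mu(\psi)$, and let $\ell$ satisfy (2). That condition is equivalent to $|\psi-\frac12-\ell|\le\frac12-\mu$ on $\{0,1\}^n$. So $\frac12-\mu$ is the uniform distance from $\psi$ to the affine functions.

**Upper bounds.** We may assume $\mu<\frac12$. By duality, there is a signed measure $\nu$ on $\{0,1\}^n$ with $\sum_a|\nu(a)|=1$ that annihilates affine functions and has $\sum_a\nu(a)\psi(a)=\frac12-\mu$. Then $2\nu^+$ and $2\nu^-$ are probability distributions with a common mean $m$, and their probabilities of $\psi$ differ by $1-2\mu$.

Set $M\equiv m$ under both. These laws lie in $\mathcal P_0$ and satisfy the condition of Theorem 7. Any composition, randomized or not, has the same mean under both. Under one of them, $ECE\ge|\mathbb E[Y-C]|\ge\frac12-\mu$.

**Lower bound in Theorem 6.** Note that $|\ell|\le1-\mu$ on $[0,1]^n$. Use the seed to draw $Z\in\{-1,1\}$ with conditional mean $\ell(M)/2$, and output $C=\frac12+\frac Z4$. The sign-valued tests in (3) are $\pm1$ and $\pm Z$. Calibration gives $\mathbb E\,\ell(M)=\mathbb E\,\ell(A)$, so by (2),

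$$|\mathbb E[Y-C]|=\bigl|\mathbb E\bigl[Y-\tfrac12-\tfrac18\ell(A)\bigr]\bigr|\le\tfrac12-\tfrac\mu8,$$

$$|\mathbb E[Z(Y-C)]|=\bigl|\tfrac12\mathbb E\bigl[\ell(M)(Y-\tfrac12)\bigr]-\tfrac14\bigr|\le\tfrac12-\tfrac\mu4.$$

**Lower bound in Theorem 7.** Let $\pi$ be the projection of $\mathbb R$ onto $[0,1]$, and let $Q=C(M)=\pi(\frac12+\ell(M))$. The hypothesis gives $\mathbb E[A_i\mid M_i,Q]=M_i$, so $\mathbb E[\ell(A)\mid Q]=\mathbb E[\ell(M)\mid Q]$. Hence $\Pr(Y=1\mid Q)$ is within $\frac12-\mu$ of $\frac12+\mathbb E[\ell(M)\mid Q]$.

The map $\pi$ fixes the first quantity. It sends the second to $Q$, because its fibers are intervals. Since $\pi$ is 1-Lipschitz, $|\Pr(Y=1\mid Q)-Q|\le\frac12-\mu$. ∎

## G Proof of Theorem 8

By Lemma 1, it suffices to give, for every verdict $D$, admissible laws whose accuracy exceeds $I(\psi)$ by arbitrarily little. If $D(v)\ne\psi(v)$ for $v=\mathbf 0$ or $v=\mathbf 1$, take $A=M=v$. Otherwise $D(\mathbf 0)\ne D(\mathbf 1)$.

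Let $1/\delta$ be an even integer. Walk from $\mathbf 0$ to $\mathbf 1$ by raising the coordinates by $\delta$ in cyclic order. Some step $m\to m'$ changes $D$. Say it raises coordinate $i$ from $x$ to $x'=x+\delta$. Either $x\ge\frac12$ or $x'\le\frac12$. Negating all assumptions and monitors and reversing the walk exchanges these cases and preserves $I(\psi)$, so assume $x\ge\frac12$.

Draw the $A_j\sim\text{Bernoulli}(m_j)$ independently, with $A_i=\mathbf 1\{U\le x\}$ for $U$ uniform on $[0,1]$ and independent of the other assumptions. For $j\ne i$, set $M_j\equiv m_j$. The monitors are then mutually independent however $M_i$ is defined. Let $Y'$ be the value of $\psi$ when $A_i$ is replaced by 1. It is independent of $U$. Define

$$M_i=\begin{cases}x,&Y'\ne D(m),\\ x',&Y'=D(m)\text{ and }U\le x/x',\\ 0,&Y'=D(m)\text{ and }U>x/x'.\end{cases}$$

In the three cases, the conditional probability of $A_i=1$ is $x$, $x'$, and $0$. So the law lies in $\mathcal P_0$.

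In the first two cases $D(M)\ne Y'$, and the third has probability at most $\delta/x'\le2\delta$. Also, $Y\ne Y'$ requires that $A_i=0$ and that $(A,i)$ is pivotal. Every $m_j$ is within $\delta$ of $x$, so a coupling gives

$$\Pr(Y\ne Y')\le(1-x)\,\mathrm{Inf}_i(x)+n\delta.$$

The accuracy is thus at most $I(\psi)+(n+2)\delta$, and $\delta$ can be arbitrarily small.

It remains to bound $I(\psi)$. For an $r$-out-of-$n$ formula under independent Bernoulli$(p)$ assumptions, symmetry, monotonicity, and Cauchy–Schwarz give

$$np(1-p)\,\mathrm{Inf}_i(p)=\operatorname{Cov}\Bigl(Y,\sum_jA_j\Bigr)\le\tfrac12\sqrt{np(1-p)}.$$

Since $\min(p,1-p)\le\sqrt{p(1-p)}$, we get $I(\psi)\le1/(2\sqrt n)$. For a conjunction, $\mathrm{Inf}_i(p)=p^{n-1}$, and

$$(1-p)p^{n-1}\le\frac1n\Bigl(1-\frac1n\Bigr)^{n-1}\le\frac1{2n}.\qquad∎$$
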